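\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\vars}{\operatorname{vars}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\pat}{\operatorname{pat}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\ctw}{\operatorname{ctw}}
\newcommand{\dw}{\operatorname{dw}}
\newcommand{\GtG}{\mathbf{GtG}}
\newcommand{\wdpf}{\mathbf{wdpf}}
\newcommand{\wdeval}{\textup{\textsc{wdEval}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket_G}

\title{The tractability frontier of well-designed SPARQL\\ without grid minors}
\author{Claude}
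\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romero proved that, assuming $\mathrm{FPT}\neq\mathrm{W[1]}$, a recursively
enumerable class of well-designed SPARQL queries built from AND, OPTIONAL and
UNION can be evaluated in polynomial time if and only if it has bounded
domination width. The original proof depends on the Excluded Grid Theorem and on
results about existential pebble games. We give a short, elementary proof of the
full theorem. One lemma about pattern forests serves both directions, the
consistency test behind the algorithm is analysed directly, and Menger's theorem
takes the place of the Excluded Grid Theorem.
\end{abstract}

\section{Introduction}

SPARQL is the query language for data stored as RDF triples. Its
\emph{well-designed} fragment, introduced by P\'erez et al.~\cite{PAG09}, limits
the way in which variables are shared with the optional parts of a query.
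Throughout, queries use only the operators AND, OPTIONAL and UNION. Deciding
whether a mapping is an answer to a well-designed query is
coNP-complete~\cite{PAG09}, so it is natural to restrict this problem to a class
$\C$ of queries. We write $\wdeval(\C)$ for the restriction.

Romero~\cite{Rom18} determined the tractable restrictions by means of a measure
called \emph{domination width} (Theorem~\ref{thm:main} below).
\emph{If $\mathrm{FPT}\neq\mathrm{W[1]}$ and $\C$ is recursively enumerable,
then $\wdeval(\C)$ is in PTIME if and only if it is fixed-parameter tractable,
if and only if $\C$ has bounded domination width.}
The tractability part of that proof uses the existential pebble
game~\cite{KV95} and a version with constants of a theorem of Dalmau et
al.~\cite{DKV02}. The hardness part adapts Grohe's reduction for conjunctive
queries~\cite{Gro07}, and so rests on the Excluded Grid Theorem~\cite{RS86}.

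Related hardness proofs also rest on substantial structure theorems. Mengel and
Skritek~\cite{MS17} treat UNION-free queries by invoking Grohe's theorem. Asimi
et al.~\cite{ABD24} streamline Grohe's construction, but still obtain it from a
grid minor. Lanzinger~\cite{Lan26} recently proved W[1]-hardness of the
homomorphism problem for recursively enumerable hypergraph classes of unbounded
submodular width. In place of grids, that proof uses Marx's theorem on highly
connected sets in hypergraphs~\cite{Mar13}.

Our contribution is a proof of Romero's theorem that needs none of these
results. Apart from textbook facts about cores and tree decompositions, we quote
only the translation of queries into pattern forests (which is needed to define
domination width), the W[1]-hardness of the clique problem, and Menger's theorem.

For the tractability part we keep Romero's algorithm and shorten its analysis.
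The consistency test is described by two conditions, from which its properties
follow in a few lines. Domination width is then linked to query evaluation by a
single lemma (Lemma~\ref{lem:forest}), which the hardness part reuses.

For the hardness part, the main point is that the reduction can tolerate paths
that cross in an arbitrary way. A greedy argument finds, in any graph of large
treewidth, many disjoint connected sets with many disjoint paths between any two
of them. The paths for different pairs may overlap, and controlling such overlaps
is the hard step in finding a grid. We leave them as they are. Each vertex of the
clique instance is written as a string of $k^2$ digits, and each path carries
\emph{one} digit. A query variable then lies on fewer than $k^2$ paths, which
together carry less information than one vertex.

The ingredients have the following origins. The linked connected sets are those
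of Reed and Wood~\cite[Lemma~3.2]{RW12}, who derive them from the treewidth
duality theorem~\cite{ST93} and a lemma of Birmel\'e et al.~\cite{BBR07}. Our
variant of their argument needs neither. We also omit their next step, which
controls overlaps through the degeneracy of minor-free graphs and the Lov\'asz
Local Lemma. Storing values on connected sets of low congestion goes back to
Marx~\cite{Mar10}, and splitting the vertices of a clique instance into digits
appears in Lanzinger's reduction~\cite{Lan26}. The use of cores is
Grohe's~\cite{Gro07}, and the choice of a homomorphically minimal pattern is
Romero's~\cite{Rom18}. What we add is the observation that, once vertices are
split into digits, the paths supplied by Menger's theorem can be used directly.
This makes the whole proof elementary.

\medskip\noindent
{\bf Organisation.} Section~\ref{sec:prel} fixes notation.
Section~\ref{sec:tract} recalls domination width and proves tractability.
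Section~\ref{sec:hard} proves hardness and the characterisation, and
Section~\ref{sec:concl} closes with two remarks. The appendix contains the short
proof of a standard lemma on separators.

\section{Preliminaries}\label{sec:prel}

We write $[k]=\{1,\dots,k\}$. Undirected graphs are finite and have no loops. A
set of vertices is \emph{connected} if it is non-empty and induces a connected
subgraph.

\medskip\noindent
{\bf RDF graphs and mappings.} Fix disjoint countably infinite sets $\mathbf I$
of IRIs and $\mathbf V$ of variables. A \emph{t-graph} is a finite set $S$ of
\emph{triples} from $(\mathbf I\cup\mathbf V)^3$, and $\vars(\cdot)$ denotes the
set of variables of a triple or t-graph. An \emph{RDF graph} is a t-graph without
variables. Functions on variables are extended by the identity on IRIs and are
applied to triples entry by entry. A \emph{mapping} is a partial function from
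$\mathbf V$ to $\mathbf I$. Two mappings are \emph{compatible} if they agree
wherever both are defined.

\medskip\noindent
{\bf Well-designed SPARQL.} \emph{Graph patterns} are built from triples with the
binary operators AND, OPT and UNION. Over an RDF graph $G$, a triple $t$ has as
answers the mappings $\mu$ with domain $\vars(t)$ and $\mu(t)\in G$. The answers
to $P_1$ AND $P_2$ are the unions of compatible answers to $P_1$ and $P_2$. The
pattern $P_1$ OPT $P_2$ has these answers, and also the answers to $P_1$ that are
compatible with no answer to $P_2$. UNION is set union. The set of answers to $P$
is written $\sem P$. A UNION-free pattern is \emph{well-designed} if, for each
subpattern $P_1$ OPT $P_2$, every variable of $P_2$ that also occurs outside this
subpattern occurs in $P_1$. A general \emph{well-designed} pattern is a UNION of
such patterns.

\subsection{Pattern forests}

A \emph{pattern tree} is a rooted tree whose nodes $n$ are labelled by t-graphs
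$\pat(n)$, such that the nodes containing any given variable form a connected
set. We require \emph{NR normal form}: every node other than the root has a
variable that its parent does not have. A \emph{subtree} $\T$ always contains the
root. Its \emph{children} are the nodes outside $\T$ whose parent is in $\T$. We
write $\pat(\T)$ for the union of its labels and $\vars(\T)$ for
$\vars(\pat(\T))$. A \emph{pattern forest} is a finite set
$\F=\{\T_1,\dots,\T_m\}$ of pattern trees, and its subtrees are those of the
$\T_i$.

For a finite set $X$ of variables, $\T_i$ has at most one subtree whose set of
variables is $X$. We denote it by $\T_i^X$ when it exists. Indeed, the only
candidate is the largest subtree whose variables all lie in $X$. A proper subtree
of this one omits some node $n$ together with its descendants, and hence omits
the variables of $n$ that are not in the parent of $n$. In particular, $\T_i^X$
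can be found in polynomial time.

Let $G$ be an RDF graph and $\mu$ a mapping with domain $X$. For a t-graph $S$,
we write $S\to^\mu G$ if $\nu(S)\subseteq G$ for some mapping $\nu$ on $\vars(S)$
compatible with $\mu$. We call an index $i\in[m]$
\begin{itemize}
\item \emph{active} if $\T_i^X$ exists and $\mu(\pat(\T_i^X))\subseteq G$;
\item \emph{blocked} if it is active and $\pat(n)\to^\mu G$ for some child $n$ of
$\T_i^X$.
\end{itemize}
In these terms, the standard translation of patterns into forests reads as
follows.

\begin{proposition}[\cite{LPPS13,PS14}]\label{prop:sem}
There is a polynomial-time computable function $\wdpf$ from well-designed
patterns to pattern forests such that, for all $P$, $G$ and $\mu$, we have
$\mu\notin\sem P$ if and only if every active index of $\wdpf(P)$ is blocked.
\end{proposition}

As in~\cite{Rom18}, one such function is fixed once and for all.

\subsection{The evaluation problem}

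For a class $\C$ of well-designed patterns, an instance of $\wdeval(\C)$ consists
of a pattern $P$, an RDF graph $G$ and a mapping $\mu$, and the question is
whether $\mu\in\sem P$. Membership of $P$ in $\C$ is promised and need not be
checked.

\section{The tractability condition}\label{sec:tract}

The notions below are relative to a finite set $X$ of \emph{distinguished}
variables, which will always be clear from the context. Thus our $S$ stands for
the generalised t-graph $(S,X)$ of~\cite{Rom18}. We put
$\ex(S)=\vars(S)\setminus X$.

\medskip\noindent
{\bf Homomorphisms and cores.} A \emph{homomorphism} from $S$ to $S'$ is a
function $h\colon\vars(S)\to\mathbf I\cup\mathbf V$ that fixes the distinguished
variables and satisfies $h(S)\subseteq S'$. We write $S\to S'$ if there is one.
This relation is transitive, and $S\to S'\to^\mu G$ implies $S\to^\mu G$ when
$\dom(\mu)=X$. If $\vars(S)\subseteq X$, then $S\to S'$ just means
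$S\subseteq S'$.

The \emph{core} of $S$ is a smallest $C\subseteq S$ with $S\to C$. It is unique
up to renaming~\cite{HN92}. A homomorphism $\sigma$ from $C$ to itself satisfies
$\sigma(C)=C$ by minimality. Hence every variable of $C$ is in the image of
$\sigma$, so $\sigma$ permutes $\vars(C)$, and some positive power of $\sigma$ is
the identity.

\medskip\noindent
{\bf Treewidth.} A \emph{tree decomposition} of a graph $\Gamma$ is a tree whose
nodes carry sets of vertices, called \emph{bags}, such that each edge lies in a
bag and the nodes whose bags contain any given vertex form a connected set. Every
clique then lies in a bag~\cite{Die17}. The \emph{treewidth} $\tw(\Gamma)$ is the
least $k$ for which there is a tree decomposition with bags of size at most
$k+1$. The \emph{Gaifman graph} of $S$ has vertex set $\ex(S)$, two variables
being adjacent if they occur in a common triple. We write $\ctw(S)$ for the
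treewidth of the Gaifman graph of the core of $S$, taken to be $1$ if that graph
has no edges.

\medskip\noindent
{\bf Consistency.} Let $G$ be an RDF graph, $\mu$ a mapping with domain $X$, and
$k\in\{2,3,\dots\}\cup\{\infty\}$. A \emph{$k$-strategy} for $S$ is a non-empty
set $\Sigma$ of mappings, each from a set of at most $k$ variables of $\ex(S)$ to
the IRIs of $G$, such that for every $f\in\Sigma$:
\begin{itemize}
\item[(S1)] $(\mu\cup f)(t)\in G$ for all $t\in S$ with
$\vars(t)\subseteq X\cup\dom(f)$;
\item[(S2)] for every $Y\subseteq\ex(S)$ with $|Y|\le k$, some member of $\Sigma$
has domain $Y$ and is compatible with $f$.
\end{itemize}
We write $S\to^\mu_k G$ if a $k$-strategy exists. By (S2), every strategy
contains the empty mapping. For finite $k$ this is the familiar test behind the
existential $k$-pebble game, and the next lemma is essentially that
of~\cite{KV95,DKV02}. We prove it in the form we need.

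\begin{lemma}\label{lem:cons}
\begin{enumerate}
\item $S\to^\mu G$ implies $S\to^\mu_k G$, and the converse holds for $k=\infty$.
\item For fixed finite $k$, whether $S\to^\mu_k G$ is decidable in polynomial
time.
\item If $S'\to S\to^\mu_{k+1}G$ and $\ctw(S')\le k$, where $k\geq1$, then
$S'\to^\mu G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The restrictions of a witness for $S\to^\mu G$ to the subsets of $\ex(S)$ of
size at most $k$ form a strategy. An $\infty$-strategy has a member defined on
all of $\ex(S)$, and (S1) turns it into a witness.

(2) Start from the polynomially many mappings that satisfy (S1), and delete
mappings that violate (S2) for as long as there are any. No member of a strategy
is ever deleted, and what remains is a strategy unless it is empty.

(3) We may replace $S'$ by its core. Take a homomorphism $h$ from $S'$ to $S$, a
$(k+1)$-strategy $\Sigma$ for $S$, and a rooted tree decomposition of the Gaifman
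graph of $S'$ with bags $\beta(u)$ of size at most $k+1$. Going down from the
root, use (S2) to choose for each node $u$ a mapping $f_u\in\Sigma$ with domain
$h(\beta(u))\cap\ex(S)$ that is compatible with the choice at the parent of $u$.
For $x\in\ex(S')$, set $\nu(x)=(\mu\cup f_u)(h(x))$, where $x\in\beta(u)$. The
nodes $u$ with $x\in\beta(u)$ form a connected set, so the value does not depend
on $u$. On distinguished variables, let $\nu$ agree with $\mu$. For $t\in S'$,
the set $\vars(t)\setminus X$ lies in some bag $\beta(u)$, and so
$\nu(t)=(\mu\cup f_u)(h(t))\in G$ by (S1).
\end{proof}

\subsection{Domination width}

We recall the definitions of~\cite{Rom18}. Let $\T$ be a subtree of
$\F=\{\T_1,\dots,\T_m\}$ and let $X=\vars(\T)$. The \emph{support} $\supp(\T)$ is
the set of indices $i$ for which $\T_i^X$ exists. A \emph{children assignment} is
a function $\Delta$, defined on a non-empty subset of $\supp(\T)$, such that
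$\Delta(i)$ is a child of $\T_i^X$. It determines the t-graph
\[
S_\Delta=\pat(\T)\cup\bigcup_{i\in\dom(\Delta)}\rho_\Delta(i),
\]
where $\rho_\Delta(i)$ is a copy of $\pat(\Delta(i))$ in which the variables
outside $X$ are replaced by fresh ones, different for different $i$. The
assignment is \emph{valid} if every $i\in\supp(\T)$ with
$\pat(\T_i^X)\to S_\Delta$, that is, with $\pat(\T_i^X)\subseteq S_\Delta$,
belongs to $\dom(\Delta)$. The finite set $\GtG(\T)$ consists of the t-graphs
$S_\Delta$ with $\Delta$ valid.

\begin{definition}[Domination width]
The set $\GtG(\T)$ is \emph{$k$-dominated} if for each $S\in\GtG(\T)$ there is
$S'\in\GtG(\T)$ with $S'\to S$ and $\ctw(S')\le k$. The \emph{domination width}
$\dw(P)$ is the least $k\ge1$ such that $\GtG(\T)$ is $k$-dominated for all
subtrees $\T$ of $\wdpf(P)$. A class has \emph{bounded domination width} if
$\dw$ is bounded on it by a constant.
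\end{definition}

Call an active index $i$ \emph{$k$-blocked} if $\pat(n)\to^\mu_k G$ for some
child $n$ of $\T_i^X$. By Lemma~\ref{lem:cons}(1), blocked indices are
$k$-blocked, and $\infty$-blocked is the same as blocked. The next lemma is the
only place where children assignments are used.

\begin{lemma}\label{lem:forest}
Let $\T$ be a subtree of $\F$, let $G$ be an RDF graph, and let $\mu$ be a
mapping with domain $X=\vars(\T)$.
\begin{enumerate}
\item Let $2\le k\le\infty$. If $\mu(\pat(\T))\subseteq G$ and every active index
is $k$-blocked, then $S\to^\mu_k G$ for some $S\in\GtG(\T)$.
\item If $S\in\GtG(\T)$ and $S\to^\mu G$, then every active index $i$ with
$\pat(\T_i^X)\subseteq S$ is blocked.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The index of the tree containing $\T$ is active. Define $\Delta$ on the
active indices by choosing for each $i$ a child which shows that $i$ is
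$k$-blocked. Then $\rho_\Delta(i)$ has a $k$-strategy $\Sigma_i$. Let $\Sigma$
consist of the mappings on at most $k$ variables of $\ex(S_\Delta)$ whose
restriction to $\ex(\rho_\Delta(i))$ is in $\Sigma_i$ for every $i$. It contains
the empty mapping. It satisfies (S1) because each triple of $S_\Delta$ lies in
$\pat(\T)$ or in some $\rho_\Delta(i)$. It satisfies (S2) because the sets
$\ex(\rho_\Delta(i))$ partition $\ex(S_\Delta)$ and can be treated one at a time.
Thus $S_\Delta\to^\mu_k G$. Finally, if $\pat(\T_i^X)\subseteq S_\Delta$, then
(S1) for the empty mapping shows that $i$ is active. So $\Delta$ is valid.

(2) Let $S=S_\Delta$ with $\Delta$ valid. Then $i\in\dom(\Delta)$, and therefore
$\pat(\Delta(i))\to S\to^\mu G$.
\end{proof}

\begin{theorem}[Tractability]\label{thm:tract}
If a class $\C$ of well-designed patterns has bounded domination width, then
$\wdeval(\C)$ is in PTIME.
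\end{theorem}

\begin{proof}
Let $k$ bound the domination width of $\C$. Given $(P,G,\mu)$, compute
$\wdpf(P)$ and reject exactly when every active index is $(k+1)$-blocked. This
takes polynomial time by Lemma~\ref{lem:cons}(2). By Proposition~\ref{prop:sem},
the algorithm rejects whenever $\mu\notin\sem P$.

Conversely, suppose that it rejects. Let $i$ be any active index and let
$\T=\T_i^X$, where $X=\dom(\mu)$. Lemma~\ref{lem:forest}(1) gives
$S\in\GtG(\T)$ with $S\to^\mu_{k+1}G$. Domination gives $S'\in\GtG(\T)$ with
$S'\to S$ and $\ctw(S')\le k$, so $S'\to^\mu G$ by Lemma~\ref{lem:cons}(3). As
$\pat(\T)\subseteq S'$, Lemma~\ref{lem:forest}(2) shows that $i$ is blocked.
Hence $\mu\notin\sem P$.
\end{proof}

\section{The matching hardness result}\label{sec:hard}

We use the standard notions of parameterised complexity~\cite{FG06}. A problem
with parameter $\kappa$ is in FPT if instances $x$ can be solved in time
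$f(\kappa(x))\cdot|x|^{O(1)}$ for a computable $f$. An \emph{fpt-reduction} is a
many-one reduction that runs within such a bound and whose output parameter is
bounded by a computable function of the input parameter. The problem
$p$-\textsc{Clique} asks whether a graph $H$ has a clique of size $k$, with $k$
as the parameter. It is W[1]-complete under fpt-reductions, and we may assume
that $k\ge2$ and $H$ is non-empty. We write $p$-$\wdeval(\C)$ for $\wdeval(\C)$
with parameter $|P|$, and $p$-co-$\wdeval(\C)$ for its complement.

\subsection{Hardness and the characterisation theorem}

\begin{theorem}[Hardness]\label{thm:hard}
If $\C$ is a recursively enumerable class of well-designed patterns whose
domination width is unbounded, then $p$-co-$\wdeval(\C)$ is W[1]-hard under
fpt-reductions.
\end{theorem}

Before proving this, we deduce Romero's characterisation.

\begin{theorem}[Main]\label{thm:main}
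Suppose that $\mathrm{FPT}\neq\mathrm{W[1]}$. For every recursively enumerable
class $\C$ of well-designed patterns, the following are equivalent:
\begin{enumerate}
\item $\wdeval(\C)$ is in PTIME;
\item $p$-$\wdeval(\C)$ is in FPT;
\item $\C$ has bounded domination width.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2). Since FPT is closed under complement and under
fpt-reductions, (2) implies (3) by Theorem~\ref{thm:hard}. By
Theorem~\ref{thm:tract}, (3) implies (1).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

The reduction is built on the following lemma, proved in
Section~\ref{sec:digits}. It plays the role of~\cite[Lemma~2]{Rom18}, with the
explicit bound $3k^4$ in place of the function from the Excluded Grid Theorem.

\begin{lemma}\label{lem:B}
Given $k\ge2$, a non-empty graph $H$, and a t-graph $S$ with distinguished
variables $X\subseteq\vars(S)$ and $\ctw(S)>3k^4$, one can compute a t-graph $B$
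such that
\begin{enumerate}
\item $B$ contains every $t\in S$ with $\vars(t)\subseteq X$;
\item $B\to S$;
\item $S\to B$ if and only if $H$ has a clique of size $k$.
\end{enumerate}
The computation takes time $f(k,|S|)\cdot|H|^{O(1)}$ for a computable function
$f$.
\end{lemma}

\noindent
{\bf The reduction.} Let $(H,k)$ be an instance of $p$-\textsc{Clique}.
Domination width is computable by exhaustive search, so by enumerating $\C$ we
find $P\in\C$ with $\dw(P)>3k^4$. Then $\F=\wdpf(P)$ has a subtree $\T$ and some
$S_0\in\GtG(\T)$ such that every $S\in\GtG(\T)$ with $S\to S_0$ has
$\ctw(S)>3k^4$. Here and below, $X=\vars(\T)$. Choose such an $S$ that is minimal
in the finite preorder $\to$. Then
\begin{equation}\label{eq:min}
S'\to S\ \text{ implies }\ S\to S',\qquad\text{for all }S'\in\GtG(\T).
\end{equation}
So far everything depends on $k$ alone.

Compute $B$ by Lemma~\ref{lem:B}, and note that $\pat(\T)\subseteq B$ by
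item~(1). Obtain $G$ from $B$ by replacing its variables with distinct IRIs that
occur neither in $\F$ nor in $B$. Let $\mu$ be the restriction of this
replacement to $X$. Since $G$ is just a copy of $B$,
\begin{equation}\label{eq:freeze}
S'\to^\mu G\ \text{ if and only if }\ S'\to B,
\end{equation}
for every t-graph $S'$ whose IRIs occur in $\F$. The output is $(P,G,\mu)$. It is
computed in fpt time, and $|P|$ is a computable function of $k$.

\medskip\noindent
{\bf Correctness.} By Lemma~\ref{lem:B}(3) and Proposition~\ref{prop:sem}, we
must show that $S\to B$ if and only if every active index is blocked.

Suppose that $S\to B$, so that $S\to^\mu G$ by~\eqref{eq:freeze}. If $i$ is
active, then $\pat(\T_i^X)\to B\to S$ by~\eqref{eq:freeze} and
Lemma~\ref{lem:B}(2). This means that $\pat(\T_i^X)\subseteq S$, so $i$ is
blocked by Lemma~\ref{lem:forest}(2).

Suppose that every active index is blocked. Since $\mu(\pat(\T))\subseteq G$, the
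case $\infty$ of Lemma~\ref{lem:forest}(1) gives $S'\in\GtG(\T)$ with
$S'\to^\mu G$. Then $S'\to B\to S$, and~\eqref{eq:min} yields $S\to S'\to B$.
\qed

\subsection{Proof of Lemma~\ref{lem:B}}\label{sec:digits}

We use Menger's theorem in the following form~\cite[Theorem~3.3.1]{Die17}: if $A$
and $A'$ are sets of vertices of a graph, and no set of fewer than $\ell$
vertices meets all paths from $A$ to $A'$, then there are $\ell$ vertex-disjoint
paths from $A$ to $A'$. We also use a standard consequence of large treewidth
(cf.~\cite{RS95,FG06}), which is proved in the appendix.

\begin{lemma}\label{lem:sep}
Let $s\ge1$. A graph $\Gamma$ with $\tw(\Gamma)>3s$ has a set $W$ of $2s+1$
vertices such that, for every set $Z$ of at most $s$ vertices, some component of
$\Gamma-Z$ contains more than $s$ vertices of $W$.
\end{lemma}

The next lemma is our substitute for a grid minor
(cf.~\cite[Lemma~3.2]{RW12}).

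\begin{lemma}\label{lem:linked}
Let $\ell\ge1$. A graph $\Gamma$ with $\tw(\Gamma)>3\ell^2$ has $\ell$ disjoint
connected sets, any two of which are joined by $\ell$ vertex-disjoint paths.
\end{lemma}

\begin{proof}
Take $W$ from Lemma~\ref{lem:sep} with $s=\ell^2$. For $|Z|\le s$, let $K(Z)$ be
the vertex set of the component of $\Gamma-Z$ that contains the majority of $W$.
Any two sets of this form intersect. In particular, $K(Z')\subseteq K(Z)$ when
$Z\subseteq Z'$.

Call a set of vertices \emph{large} if it meets $K(Z)$ for every $Z$ with
$|Z|<\ell$. No such $Z$ meets all paths between two large sets, because $K(Z)$
contains one. By Menger's theorem, it therefore suffices to find $\ell$ disjoint
sets that are large and connected.

Let $Y_0=\emptyset$. For $r=1,\dots,\ell$, suppose that $Y_{r-1}$ is defined and
has at most $(r-1)\ell$ vertices. The set $K(Y_{r-1})$ is large and connected.
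Let $A_r$ be an inclusion-minimal large connected subset of it. Using a spanning
tree, choose $a\in A_r$ such that $A_r\setminus\{a\}$ is connected or empty. Then
$A_r\setminus\{a\}$ is not large, so it misses $K(Z)$ for some $Z$ with
$|Z|<\ell$. Put $Y_r=Y_{r-1}\cup Z\cup\{a\}$. Then $|Y_r|\le r\ell$, and
$K(Y_r)\subseteq K(Z)\setminus\{a\}$ is disjoint from $A_r$. All later sets
$A_{r+1},\dots,A_\ell$ lie inside $K(Y_r)$, so the sets $A_r$ are disjoint.
\end{proof}

Now let $k$, $H$ and $S$ be as in Lemma~\ref{lem:B}, and put $\ell=k^2$. Let $C$
be the core of $S$ and $\Gamma$ the Gaifman graph of $C$, so that
$\tw(\Gamma)>3\ell^2$.

\medskip\noindent
{\bf Routing the digits.} Let $N=|V(H)|$ and $b=\lceil N^{1/\ell}\rceil$, and
identify $V(H)$ with a subset of $[b]^\ell$. A \emph{table} is a function
$\alpha\colon[k]\times[\ell]\to[b]$. Its $k$ rows belong to $[b]^\ell$, and $H$
has a clique of size $k$ exactly when the rows of some table are pairwise
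adjacent vertices of $H$. We shall store each cell $(i,p)$ of the table on a
connected set $R_{i,p}$ of variables.

There are at most $\ell$ sets $e\subseteq[k]$ of size one or two. By
Lemma~\ref{lem:linked}, we can choose disjoint connected sets $A_e$ in $\Gamma$,
one for each $e$. For each ordered pair $i\neq j$, we can also choose
vertex-disjoint paths $Q_{i,j,1},\dots,Q_{i,j,\ell}$ from $A_{\{i\}}$ to
$A_{\{i,j\}}$. Viewing paths as sets of vertices, define
\[
R_{i,p}=A_{\{i\}}\cup\bigcup_{j\neq i}\bigl(Q_{i,j,p}\cup A_{\{i,j\}}\bigr),
\qquad
D(x)=\{(i,p)\mid x\in R_{i,p}\}\quad\text{for }x\in\ex(C).
\]
For $i<j$, pick a variable $c_{ij}\in A_{\{i,j\}}$. All these choices can be made
by exhaustive search, without looking at $H$. They have three properties:
\begin{itemize}
\item[(R1)] each $R_{i,p}$ is connected in $\Gamma$;
\item[(R2)] $D(c_{ij})$ contains all cells of rows $i$ and $j$;
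\item[(R3)] $|D(x)|\le3\ell$ for every $x\in\ex(C)$.
\end{itemize}
The first two hold by definition. For the third, $x$ lies in at most one set
$A_e$, which accounts for at most $2\ell$ cells. It also lies on at most one path
$Q_{i,j,p}$ for each ordered pair $(i,j)$, which accounts for at most
$k(k-1)\le\ell$ cells.

\medskip\noindent
{\bf The construction.} For a table $\alpha$, let $h_\alpha$ fix the variables in
$X$ and send each $x\in\ex(C)$ to a new variable named
$\langle x,\alpha|_{D(x)}\rangle$. Say that $\alpha$ is \emph{good} for a triple
$t\in C$ if, whenever $c_{ij}$ occurs in $t$, rows $i$ and $j$ of $\alpha$ are
adjacent vertices of $H$. Let
\[
B=\{h_\alpha(t)\mid t\in C\text{ and $\alpha$ is a table that is good for }t\}.
\]
The triple $h_\alpha(t)$ depends only on the cells in the sets $D(x)$ with
$x\in\vars(t)\setminus X$. By (R2), so does the goodness of $\alpha$ for $t$. By
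(R3) there are at most $9\ell$ such cells. Hence, for each $t$, it is enough to
try
\[
b^{9\ell}\le\bigl(2N^{1/\ell}\bigr)^{9\ell}=2^{9\ell}N^9
\]
ways of filling them. This gives the time bound.

\medskip\noindent
{\bf Verification.} A triple $t\in S$ with $\vars(t)\subseteq X$ belongs to $C$,
since $S\to C$. Every table $\alpha$ is good for it and satisfies
$h_\alpha(t)=t$. This proves item~(1). The projection $\pi$ that fixes $X$ and
sends $\langle x,\gamma\rangle$ to $x$ satisfies $\pi(h_\alpha(t))=t$. So it is a
homomorphism from $B$ to $C\subseteq S$, which proves item~(2).

If $H$ has a clique of size $k$, then the table $\alpha$ listing its vertices is
good for every triple. Thus $h_\alpha$ is a homomorphism from $C$ to $B$, and
$S\to B$.

Conversely, if $S\to B$, there is a homomorphism $h$ from $C$ to $B$. Since $C$
is a core, $(\pi\circ h)^r$ is the identity for some $r\ge1$. Then
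$g=h\circ(\pi\circ h)^{r-1}$ is a homomorphism from $C$ to $B$ such that
$\pi\circ g$ is the identity. It follows that $g(x)=\langle x,\gamma_x\rangle$
for each $x\in\ex(C)$, where $\gamma_x\colon D(x)\to[b]$. It also follows that,
for each $t\in C$, we have $g(t)=h_{\alpha_t}(t)$ for some table $\alpha_t$ that
is good for $t$. Consequently
\begin{equation}\label{eq:glue}
\gamma_x=\alpha_t|_{D(x)}\qquad\text{for all }t\in C\text{ and }
x\in\vars(t)\setminus X.
\end{equation}
In particular, if $x$ and $y$ are adjacent in $\Gamma$, then $\gamma_x$ and
$\gamma_y$ agree on their common cells. By (R1), all $\gamma_x$ with
$x\in R_{i,p}$ give the cell $(i,p)$ the same value, which we call $\alpha(i,p)$.
Given $i<j$, take a triple $t\in C$ that contains $c_{ij}$. By (R2)
and~\eqref{eq:glue}, the tables $\alpha$ and $\alpha_t$ agree on rows $i$ and
$j$, so these rows are adjacent vertices of $H$. The rows of $\alpha$ therefore
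form a clique of size $k$. This proves item~(3). \qed

\section{Conclusions}\label{sec:concl}

We have reproved Romero's characterisation under its original assumptions, with
Menger's theorem in place of the Excluded Grid Theorem. Recursive enumerability
was used only to find the pattern $P$ from $k$. For an arbitrary class of
unbounded domination width, the same construction is a non-uniform reduction.

The proof of Lemma~\ref{lem:B} depends on the length of a triple only through the
bound of $9\ell$ cells. For relations of arity at most $r$, this bound becomes
$3r\ell$. Taking $X=\emptyset$, the same argument therefore gives the hardness
part of Grohe's theorem~\cite{Gro07} for recursively enumerable classes of
conjunctive queries of bounded arity.

\appendix
\section{Appendix: proof of Lemma~\ref{lem:sep}}

Suppose that no set $W$ as in the lemma exists. For $U\subseteq V(\Gamma)$, let
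$\partial U$ be the set of vertices outside $U$ that have a neighbour in $U$. We
prove by induction on $|U|$ that, if $|\partial U|\le2s$, then
$\Gamma[U\cup\partial U]$ has a tree decomposition with bags of size at most
$3s+1$, one of which contains $\partial U$. The case $U=V(\Gamma)$ then gives
$\tw(\Gamma)\le3s$, a contradiction.

If $|U\cup\partial U|\le2s$, one bag suffices. Otherwise choose $W$ of size
$2s+1$ with $\partial U\subseteq W\subseteq U\cup\partial U$. By assumption,
there is a set $Z$ of at most $s$ vertices such that every component of
$\Gamma-Z$ contains at most $s$ vertices of $W$. Take $Y=W\cup(Z\cap U)$ as the
root bag.

Let $U'$ be the vertex set of a component of $\Gamma[U\setminus Y]$. Then
$\partial U'\subseteq Y$, and $|U'|<|U|$ because $W$ meets $U$. Moreover, $U'$
lies in a single component $K$ of $\Gamma-Z$. Hence
$\partial U'\subseteq Z\cup(W\cap K)$, and so $|\partial U'|\le2s$. Apply the
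induction hypothesis to each such $U'$, and join a bag containing $\partial U'$
to the root bag. The result is the required decomposition. \qed

\end{document}
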